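# The Resolution Limit of the Law of Large Graphs

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A mean graph is usually estimated so that parts of it can be studied: a lobe of a connectome, a circuit, a group of people. Given $M$ graphs on $N$ common vertices, Tang et al. (2016) [16] replace the entry-wise mean $\bar A$ by a low-rank approximation $\hat P$. Under a stochastic blockmodel (SBM), their law of large graphs says that this reduces the mean squared error of each entry by a factor of order $N$. If the model is wrong on a few vertices, however, smoothing can erase the structure there while the total error hardly changes.

We ask for the smallest $r$ such that one estimator can obey the law of large graphs under the SBM and also be essentially no worse than $\bar A$ on every subnetwork of $r$ vertices, whatever the mean graph is. We work with independent edges, a fixed $M\ge2$, and a fixed dense SBM with positive semidefinite block matrix.

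The answer is a sharp threshold at $r=\alpha_0\log N$, with $\alpha_0$ given by a finite-dimensional formula. Below it, every estimator obeying the law is worse than $\bar A$ by a fixed factor for some mean graph and subnetwork. Above it, an estimator that equals $\hat P$ with high probability under the SBM loses at most a factor $1+2^{-2^{cr^2}}$ anywhere. The order $r^2$ is optimal, and we find the constant when $r/\log N\to\infty$. There is a polynomial-time version when $r/\sqrt N\to\infty$. For $r=o(\sqrt N)$, a polynomial-time solution in a particular one-block model would detect planted cliques of size $o(\sqrt N)$.

Doing well on a submodel while limiting the worst-case risk is the program of Hodges and Lehmann (1952) [12] and Bickel (1983) [3]. Efron and Morris (1972) [9] limit the harm that Gaussian shrinkage does to single coordinates. For binomial data, Johnson (1971) [13] and Gutmann (1982) [11] show that $\bar A$ is admissible, so some loss is unavoidable. Xie et al. (2016) [18] and Chen and Lei (2025) [8] give shrinkage rules that are asymptotically optimal within a class for the total loss. We know of no earlier guarantee holding on all subnetworks at once, and of no estimate of the unavoidable loss for binomial data. Our lower bound on the threshold uses the truncated second moment method from planted subgraph detection, as in Butucea and Ingster (2013) [7] and Arias-Castro and Verzelen (2014) [2].

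## 2 Model

We observe independent undirected graphs $A^{(1)},\dots,A^{(M)}$ on $N$ vertices, with $M\ge2$ fixed. In each graph, each pair $e=\{i,j\}$ of distinct vertices is an edge independently with probability $Q_e\in[0,1]$. We write $Q$ for an arbitrary mean graph and reserve $P$ for a blockmodel. Logarithms are natural.

### 2.1 The Entry-Wise Mean

The mean $\bar A=M^{-1}\sum_mA^{(m)}$ has entry variances $Q_e(1-Q_e)/M$, which are estimated without bias by
$$v_e=\bar A_e(1-\bar A_e)/(M-1).$$
Call $e$ *contested* if $0<\bar A_e<1$, and let $\chi_e$ indicate this event. Its probability is $\phi(Q_e)$, where
$$\phi(p)=1-p^M-(1-p)^M\le Mp(1-p).\tag{1}$$
The inequality holds because a nonconstant cyclic sequence of bits contains a 1 followed by a 0. For a vertex set $U$, put $T_U=\sum_{e\subset U}\chi_e$.

### 2.2 The Blockmodel and the Estimator $\hat P$

Fix a positive semidefinite matrix $B\in(0,1)^{K\times K}$ of rank $d$. Let $P_{ij}=B_{\tau_i\tau_j}$, where the labels $\tau_i$ are deterministic and the proportion of vertices in block $s$ tends to $\rho_s>0$. "With high probability" means with probability $1-O(N^{-3})$ under $P$.

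Let $\hat P$ be the best positive semidefinite approximation of rank at most $d$ to $\bar A+D$. The diagonal augmentation $D$ may be any function of $\bar A$ with entries in $[0,1]$. For $d=K$, the relative efficiency given in [16] is
$$\mathrm{RE}_{ij}(\hat P)=\frac{\mathrm{MSE}(\hat P_{ij})}{\mathrm{MSE}(\bar A_{ij})}\approx\frac{1/\rho_{\tau_i}+1/\rho_{\tau_j}}N.$$
We say that a sequence of estimators $\delta$ *obeys the law at $P$* if it meets the weaker requirement $\max_e\mathrm{RE}_e(\delta)\to0$ under $P$.

### 2.3 Performance Evaluation: The Premium

The risk on a subnetwork $U$ is $R_U(\delta,Q)=\sum_{e\subset U}\mathbb E_Q(\delta_e-Q_e)^2$. Borrowing a term from Anscombe (1960) [1], define the *premium at scale $r$*, for $2\le r\le N$, by
$$\pi_r(\delta)=\inf\{\pi\ge0:\ R_U(\delta,Q)\le(1+\pi)R_U(\bar A,Q)\text{ for all }Q\text{ and all }|U|=r\},$$
with $\inf\emptyset=\infty$. Summing over the $r$-subsets of a larger set shows that $\pi_r$ is nonincreasing in $r$. Throughout, $r$ may depend on $N$, and $n=\binom r2$.

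### 2.4 The Threshold Constant

Fix a tolerated premium $\varepsilon\ge0$. For blocks $s,t$, let $\mu_{st}$ be the law of $\mathrm{Bin}(M,B_{st})/M$, and put
$$\psi_{st}(a)=(a-B_{st})^2-(2+\varepsilon)\frac{a(1-a)}{M-1}.$$
A subscript $e=\{i,j\}$ on such an object stands for $\tau_i\tau_j$. Then
$$\mathbb E_Q\psi_e(\bar A_e)=(Q_e-P_e)^2-(1+\varepsilon)\,Q_e(1-Q_e)/M.\tag{2}$$
This is the amount by which reporting $P_e$ exceeds the tolerated risk.

Let $x$ be a probability vector on the blocks, and let $\nu=(\nu_{st})$ be a symmetric array of laws on $\{0,1/M,\dots,1\}$. Writing $\nu_{st}(\cdot)$ for expectation and KL for Kullback–Leibler divergence, define
$$\Psi(x,\nu)=\sum_{s,t}x_sx_t\,\nu_{st}(\psi_{st}),\qquad J(x,\nu)=\max_{0\le y\le x}\frac{\sum_{s,t}y_sy_t\,\mathrm{KL}(\nu_{st}\|\mu_{st})}{\sum_sy_s},$$
where the ratio is $0$ at $y=0$. Finally,
$$I_\varepsilon=\min\{J(x,\nu):\Psi(x,\nu)\ge0\},\qquad\alpha_\varepsilon=2/I_\varepsilon.\tag{3}$$

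Both $\Psi$ and $J$ are continuous on a compact set. Taking one block and a point mass at the likelier of $0$ and $1$ shows that the minimum exists and that $I_\varepsilon\le M\log2$. Also $I_\varepsilon>0$, since $J=0$ forces $\nu=\mu$ on the support of $x$, and then $\Psi<0$ by (2).

## 3 Results

### 3.1 The Resolution Limit

The estimator $\tilde P$ of Algorithm 1 (Section 5.1) returns $\hat P$ if a risk estimate is favorable on every subnetwork. Otherwise it returns a slight modification of $\bar A$. Its inputs are $\bar A$, $\hat P$, $M$, $r$, $\varepsilon$ and an integer $\ell$.

**Theorem 3.1** *In the setting of Section 2, fix $\varepsilon\ge0$.*

*(a) If $\limsup r/\log N<\alpha_\varepsilon$, then every $\delta$ that obeys the law at $P$ has $\liminf\pi_r(\delta)>\varepsilon$. This holds even if $\delta$ is designed with knowledge of $P$.*

*(b) If $\liminf r/\log N>\alpha_\varepsilon$, then $\tilde P$ with $\ell=r$ obeys the law at $P$ and has $\pi_r(\tilde P)\le\varepsilon+2^{-2^r}$ for large $N$. Moreover $\tilde P=\hat P$ with high probability, and $\mathrm{RE}_e(\tilde P)=\mathrm{RE}_e(\hat P)+O(N^{-2})$ uniformly in $e$.*

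Above the threshold, therefore, even the leading constant in the law of large graphs is preserved. Since $\alpha_\varepsilon\ge2/(M\log2)$ for all $\varepsilon$, part (a) also shows that the premium must tend to infinity when $r=o(\log N)$.

Part (b) rests on two lemmas. The first assumes no blockmodel and allows any embedding dimension, including one chosen from the data.

**Lemma 3.2** *There is $r_0(M)$ such that, for all $r_0\le r\le N$, $\varepsilon\ge0$, integers $\ell\ge2$, and any positive semidefinite matrix $\hat P$ computed from $\bar A$,*
$$\pi_r(\tilde P)\le\varepsilon+2^{-2^\ell}.$$

**Lemma 3.3** *If $\liminf r/\log N>\alpha_\varepsilon$, there is $\gamma_0>0$ such that, with high probability, $\sum_{e\subset U}\psi_e(\bar A_e)\le-\gamma_0n$ for all $|U|=r$.*

### 3.2 The Premium Above the Limit

The smallest premium is governed by the expected number of contested pairs. Put
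$$\kappa_r=\min_{|U|=r}\sum_{e\subset U}\phi(P_e),$$
which is of order $r^2$.

**Theorem 3.4** *In the setting of Section 2, suppose $\liminf r/\log N>\alpha_0$.*

*(a) Every $\delta$ that obeys the law at $P$ has $\pi_r(\delta)\ge2^{-2^{\kappa_r+r}}$ for large $N$.*

*(b) With $\varepsilon=0$ and a suitable $\ell\ge cr^2$, where $c>0$ does not depend on $N$, the estimator $\tilde P$ has $\pi_r(\tilde P)\le2^{-2^\ell}$ for large $N$ and satisfies the other conclusions of Theorem 3.1(b). If $r/\log N\to\infty$, one can take $\ell=(1-o(1))\kappa_r$.*

Part (a) comes from a quantitative form of the admissibility of $\bar A$.

**Lemma 3.5** *Let $X$ have independent coordinates $X_e\sim\mathrm{Bin}(M,p_e)/M$, and let $0<\beta\le1$. Suppose that*
$$\mathbb E\|X+g(X)-p\|^2\le\mathbb E\|X-p\|^2+\beta\quad\text{for all }p\in[0,1]^n.$$
*Then $\|g(a)\|\le M^{5(k+1)}\beta^{2^{-(k+1)}}$ at every sample point $a$ with $k$ contested coordinates.*

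### 3.3 Computation

Algorithm 1 examines all sets of $r$ vertices. This search can be avoided above the scale $\sqrt N$.

**Theorem 3.6** *(a) In the setting of Section 2, if $r/\sqrt N\to\infty$, the conclusions of Theorem 3.1(b) with $\varepsilon=0$ hold for an estimator computed from $\bar A$ and $\hat P$ in polynomial time.*

*(b) Suppose a polynomial-time estimator has $\pi_r<\infty$ and obeys the law at the one-block model $P\equiv2^{-1/M}$. Then there is a randomized polynomial-time test that, with error tending to zero, distinguishes $G(\lfloor N/5\rfloor,1/2)$ from any graph of the same order containing a clique on $r-2$ vertices.*

The planted clique conjecture says that no such test exists for $r=o(\sqrt N)$.

### 3.4 Examples

Take $M=2$ and $P\equiv1/2$. Then $\psi=1/4$ on uncontested pairs and $\psi=-(2+\varepsilon)/4$ on contested ones. The constraint in (3) says that the contested fraction is at most $1/(3+\varepsilon)$. With $h$ the binary entropy,
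$$\alpha_\varepsilon=\frac2{\log2-h(1/(3+\varepsilon))},\qquad\alpha_0=\frac6{\log(32/27)}\approx35.3.$$

The model simulated in [16] has two equal blocks, with $B_{11}=0.42$, $B_{12}=0.2$ and $B_{22}=0.7$. For $M=2$ and $r=N$, the smallest premium compatible with the law is $2^{-2^{(0.1934+o(1))N^2}}$.

## 4 Discussion

With as few as two graphs, the full asymptotic benefit of low-rank smoothing can be had at almost no cost on any subnetwork above the resolution limit. Two graphs are needed: if $M=1$, deterministic mean graphs force any estimator with finite premium to equal $\bar A$.

The limit is a property of the problem and does not depend on the smoothing method. Below it, a patch of vertices can differ from the blockmodel enough for smoothing to hurt, and still look like a chance fluctuation.

Our results are asymptotic. The constant $r_0$ from our proof is very large, and we make no claim for atlases with a few hundred regions. The guarantee covers every mean graph but requires independent edges. Dependent edges, sparse blockmodels and growing $M$ are not treated.

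## 5 Methods

### 5.1 Algorithm: $\tilde P$

Put $b=2^{2-M}/M$ and $\gamma=r^{-1/4}$. Define nondecreasing step sizes by $\theta_j=0$ for $j\le0$ and
$$\theta_j=\frac bn\,2^{-2^{\max(\ell-j,\,0)}}\quad\text{for }j\ge1.$$

**Algorithm 1**

1. Compute $L=\min_{|U|=r}T_U$.
2. Form $A^\circ$ from $\bar A$ by replacing each off-diagonal $0$ by $\theta_L$ and each $1$ by $1-\theta_L$.
3. Let $G$ be the event that $\max_i\hat P_{ii}\le2$, that $L\ge\ell+r$, and that
$$\sum_{e\subset U}\big[(\bar A_e-\hat P_e)^2-(2+\varepsilon)v_e\big]\le-\gamma n\quad\text{for all }|U|=r.\tag{4}$$
4. Return $\tilde P=\hat P$ on $G$, and $\tilde P=A^\circ$ otherwise.

### 5.2 Outline of the Proofs

Condition (4) uses a risk estimate in the manner of Stein (1981) [14]. It occasionally accepts $\hat P$ wrongly, and the fallback $A^\circ$ pays for these mistakes. The quadratic cost of each step $\theta_j$ is covered by the linear gain from $\theta_{j-1}$, so only the cost of $\theta_1$ is left over. The same repeated squaring appears in error bounds for semidefinite programs; see Sturm (2000) [15].

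Under the SBM, (4) fails when chance produces a subnetwork on which $\hat P$ looks bad. The maximum in $J$ plays the role of the densest subgraph in the threshold theorem of Bollobás (1981) [4]. The likeliest such fluctuation has pair laws proportional to $\mu_{st}e^{\lambda_{st}\psi_{st}}$. Since $\psi_{st}$ is a convex quadratic, these are Curie–Weiss laws, which are classically mixtures of binomials. A real change in the mean graph can therefore imitate the fluctuation, and this is why the two halves of Theorem 3.1 meet.

Lemma 3.5 makes the stepwise Bayes argument of Johnson (1971) [13] and Brown (1981) [6] quantitative.

## 6 Appendix

In the statistical lower bounds we may assume that $\delta$ is a function of $\bar A$ with values in $[0,1]$. Indeed, conditioning on this sufficient statistic and clipping increase no entry's risk.

We use one standard fact about random matrices. A symmetric $N\times N$ matrix with independent, centered, uniformly bounded entries has operator norm $O(\sqrt N)$ with probability $1-O(e^{-N})$.

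### 6.1 Proof of Lemma 3.2

We use only the following properties of $L$:

(∗) $L$ is a nonnegative integer determined by $(\chi_e)$, it is at most $T_U$ for every $|U|=r$, and it changes by at most 1 when one $\chi_e$ changes.

Likewise, $G$ may be any event determined by $\bar A$ on which the conditions of Step 3 hold. Fix $Q$ and $|U|=r$, and write $R=R_U(\bar A,Q)$ and $\xi_e=\bar A_e-Q_e$.

**Step 1: the fallback.** We claim that
$$R_U(A^\circ,Q)\le(1+2^{-2^\ell})R-\frac{b^2}{4n}\,\mathbb P(L\ge\ell).\tag{5}$$

Fix $e\subset U$ and put $p=Q_e$, $q=1-p$. Passing from $\bar A$ to $A^\circ$ changes the loss at $e$ by $\theta_L^2-2p\theta_L$ if $\bar A_e=0$, and by $\theta_L^2-2q\theta_L$ if $\bar A_e=1$.

Condition on the other pairs. Let $L^0$ and $L^1$ be the values of $L$ for $\chi_e=0$ and $\chi_e=1$. By (∗), (1) and $p^{M-1}+q^{M-1}\ge2^{2-M}$,
$$\theta_{L^0}(pq^M+qp^M)\ge b\,\phi(p)\,\theta_{L^1-1}.$$
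The right side is the conditional mean of $b\chi_e\theta_{L-1}$. Summing over $e$ and using $T_U\ge L$ gives
$$R_U(A^\circ,Q)-R\le\mathbb E\big[n\theta_L^2-2bL\theta_{L-1}\big].$$

The integrand vanishes for $L=0$. For $L\ge2$ we have $n\theta_L^2\le b\theta_{L-1}$, so the integrand is at most $-b\theta_{L-1}$. This is at most $-b^2/(4n)$ when $L\ge\ell$. For $L=1$ the integrand equals $(b^2/n)2^{-2^\ell}$, and $\mathbb P(L=1)\le\mathbb ET_U\le M^2R$ by (1). Since $bM\le1$, (5) follows.

**Step 2: the test is rarely wrong.** For each $e$,
$$(\hat P_e-Q_e)^2-\xi_e^2=\big[(\bar A_e-\hat P_e)^2-(2+\varepsilon)v_e\big]+\varepsilon v_e+2(v_e-\bar A_e\xi_e)+2\hat P_e\xi_e.\tag{6}$$
Let $\Xi$ be the symmetric $U\times U$ matrix with entries $\xi_e$ and zero diagonal. On $G$, the matrix $\hat P$ is the Gram matrix of vectors of squared length at most 2. Grothendieck's inequality, whose constant is less than 2, gives
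$$2\sum_{e\subset U}\hat P_e\xi_e\le4\max_{u,w\in\{\pm1\}^U}u^T\Xi w.$$
This use of the inequality follows Guédon and Vershynin (2016) [10].

Let $H$ be the event that this maximum exceeds $\gamma n/16$ or that $\sum_{e\subset U}(v_e-\bar A_e\xi_e)>\gamma n/8$. It depends only on the pairs in $U$. Each sum involved has $n$ independent centered terms of range at most 2. By Hoeffding's inequality, for large $r$,
$$\mathbb P(H)\le(4^r+1)e^{-\gamma^2n/512}\le e^{-\gamma^2n/1000}.\tag{7}$$

On $G\setminus H$, (4) and (6) bound the loss of $\hat P$ on $U$ by $\sum\xi_e^2+\varepsilon\sum v_e-\gamma n/2$. The loss of $A^\circ$ is always at least $\sum\xi_e^2-b$, since $\theta_L\le b/(2n)$. On $G\cap H$, the loss of $\hat P$ is at most $9n$. As $\gamma n/2\ge b$ and $\mathbb E\sum v_e=R$,
$$R_U(\tilde P,Q)\le R_U(A^\circ,Q)+\varepsilon R+9n\,\mathbb P(G\cap H).\tag{8}$$

**Step 3: comparing the two probabilities.** Bound (7) is not enough, because $\mathbb P(L\ge\ell)$ may be much smaller. We use a form of Han's inequality. If $\lambda$ is a product measure on $n$ finite coordinates and $S^+$ is the Hamming neighborhood of radius $r\le n$ of a set $S$, then
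$$\lambda(S^+)\ge\lambda(S)^{1-r/n}\qquad\text{whenever }\lambda(S)>0.\tag{9}$$

To prove (9), use the chain rule to write $\log(1/\lambda(S))=\mathrm{KL}(\lambda(\cdot|S)\|\lambda)$ as a sum of $n$ nonnegative terms. Delete the $r$ coordinates with the largest terms. By convexity, conditioning on fewer coordinates does not increase the other terms. So the marginal on the remaining coordinates has divergence at most $(1-r/n)\log(1/\lambda(S))$. This marginal is supported on the projection of $S$, which therefore has measure at least $\lambda(S)^{1-r/n}$. The cylinder over that projection lies in $S^+$, proving (9).

Now fix the data on all pairs not contained in $U$. Let $\lambda$ be the law of the $n$ remaining entries, and let $S$ be the corresponding section of $G\cap H$. By (∗), $L\ge\ell$ on $S^+$. By (7) and (9),
$$\lambda(S)\le\lambda(S)^{r/n}\lambda(S^+)\le e^{-\sqrt r/1000}\lambda(S^+).$$
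Averaging gives $\mathbb P(G\cap H)\le e^{-\sqrt r/1000}\,\mathbb P(L\ge\ell)$. For $r\ge r_0(M)$ we have $9ne^{-\sqrt r/1000}\le b^2/(4n)$, so (5) and (8) prove the lemma. ∎

### 6.2 Proof of Lemma 3.3

By averaging over subsets, it suffices to treat $r=\lceil\alpha\log N\rceil$ with $\alpha>\alpha_\varepsilon$ fixed. By compactness there are $\gamma_0,\eta>0$ such that
$$\Psi(x,\nu)\ge-2\gamma_0\quad\Longrightarrow\quad J(x,\nu)\ge2(1+2\eta)/\alpha.\tag{10}$$

For a vertex set $W$ and $s\le t$, let $n_{st}(W)$ count its pairs with labels $s,t$. Let $\nu^W_{st}$ be the empirical law of $\bar A_e$ on these pairs, or $\mu_{st}$ if there are none. Put
$$Z_W=\sum_{s\le t}n_{st}(W)\,\mathrm{KL}(\nu^W_{st}\|\mu_{st}).$$
By the method of types, $\mathbb P(Z_W\ge z)\le(n+1)^{(M+1)K^2}e^{-z}$ for $|W|\le r$. There are at most $N^w$ sets of size $w$. So for any fixed $c>0$, with high probability,
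$$Z_W<(1+\eta)|W|\log N\quad\text{whenever }cr\le|W|\le r.\tag{11}$$

Suppose $U$ violates the conclusion of the lemma, and let $x$ be its block proportions. Since $\sum_{e\subset U}\psi_e(\bar A_e)=n\Psi(x,\nu^U)+O(r)$, (10) applies for large $N$. Let $y$ attain $J(x,\nu^U)$. The divergences are bounded, so $\sum_sy_s\ge2c$ for a constant $c>0$.

Choose $W\subset U$ uniformly among the sets with $\lfloor ry_s\rfloor$ vertices in each block $s$. Then $|W|\ge cr$. By convexity, the average of $Z_W$ over this choice is at least
$$\frac{r^2}2\sum_{s,t}y_sy_t\,\mathrm{KL}(\nu^U_{st}\|\mu_{st})-O(r)\ge(1+2\eta)|W|\log N-O(r).$$
For large $N$, some $W$ therefore violates (11). ∎

### 6.3 Proofs of Theorems 3.1(b) and 3.4(b)

We first verify the familiar bound that, with high probability,
$$\max_{i,j}|\hat P_{ij}-P_{ij}|=O\big(\sqrt{\log N/N}\big).\tag{12}$$
Write $Y=\bar A+D=P+E$, so that $\|E\|=O(\sqrt N)$. The $d$ nonzero eigenvalues of $P$ have order $N$. By Weyl's inequality so do those of $\hat P$, and $\|\hat P-P\|\le2\|E\|$.

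For matrices of equal rank, Wedin (1973) [17] gives the pseudoinverse bound
$$\|\hat P^\dagger-P^\dagger\|\le3\|\hat P^\dagger\|\|P^\dagger\|\|\hat P-P\|=O(N^{-3/2}).$$
Now $\hat P=Y\hat P^\dagger Y$, and the columns $Y_i$ have norm at most $\sqrt N$. Hence $\hat P_{ij}=Y_i^TP^\dagger Y_j+O(N^{-1/2})$. By Hoeffding's inequality, every column of $E$ has a projection of norm $O(\sqrt{\log N})$ on the space of block-constant vectors. This space contains the range of $P$, and $PP^\dagger P=P$, so (12) follows.

Since $\gamma\to0$, (12) and Lemma 3.3 give both (4) and the bound on the diagonal. Also $\psi_e(\bar A_e)\ge-(2+\varepsilon)\chi_e/4$, so Lemma 3.3 gives $L\ge4\gamma_0n/(2+\varepsilon)$. Thus $G$ holds with high probability for $\ell=r$, and also for $\ell=\lceil cr^2\rceil$ with $c$ small.

If $r/\log N\to\infty$, Hoeffding's inequality and a union bound give $L\ge\kappa_r-\sqrt{nr\log N}$ with probability at least $1-N^{-r}$. We may then take $\ell=\lfloor\kappa_r-\sqrt{nr\log N}\rfloor-r=(1-o(1))\kappa_r$.

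The entries of $\tilde P$ are bounded by 2, so (12) shows that $\tilde P$ obeys the law. The entries of $\hat P$ are bounded by $\sqrt N$, since its columns are projections of those of $Y$. Therefore the two mean squared errors differ by $O(N\cdot N^{-3})$. Lemma 3.2 bounds the premium. ∎

### 6.4 Proof of Theorem 3.1(a)

By monotonicity of $\pi_r$, we may take $r=\lfloor\alpha\log N\rfloor$ with $0<\alpha<\alpha_\varepsilon$ fixed.

**Step 1: a least favorable patch.** Take a minimizer $(x,\nu)$ in (3). Mix into each $\nu_{st}$ a little of the point mass at $0$, and then much less of $\mu_{st}$. Since $\psi_{st}(0)>0$, we obtain laws of full support with
$$\Psi(x,\nu)>0,\qquad\alpha J(x,\nu)/2<1-3\eta\tag{13}$$
for some $\eta>0$.

If $\nu_{st}(\psi_{st})\le\mu_{st}(\psi_{st})$, replace $\nu_{st}$ by $\mu_{st}$. Otherwise replace it by the law proportional to $\mu_{st}e^{\lambda\psi_{st}}$, with $\lambda>0$ chosen to preserve the mean of $\psi_{st}$. This tilt minimizes the divergence from $\mu_{st}$ among laws with that mean, so (13) persists.

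As a function of $k=Ma$, the exponent $\lambda\psi_{st}(a)$ is a quadratic with positive leading coefficient. Hence $e^{\lambda\psi_{st}(a)}$ is proportional to $\mathbb Ee^{kZ}$ for a Gaussian variable $Z$. A binomial law multiplied by $e^{kz}$ is proportional to another binomial law. So in both cases $\nu_{st}$ is the law of $\mathrm{Bin}(M,p)/M$ with $p$ drawn from some distribution $\omega_{st}$.

Choose $U$ uniformly among the sets with $r_s$ vertices in block $s$, where $\sum_sr_s=r$ and $r_s/r\to x_s$. Draw $Q_e\sim\omega_e$ independently for $e\subset U$, and put $Q_e=P_e$ elsewhere. Write $\mathbb P_*$ and $\mathbb E_*$ for the joint law of $U$, $Q$ and the data. For $W\subset U$, put
$$\Lambda_W=\prod_{e\subset W}\frac{d\nu_e}{d\mu_e}(\bar A_e).$$
Given $U$, the density of $\bar A$ relative to its law under $P$ is $\Lambda_U$.

**Step 2: the estimator misses the patch.** For $W\subset U$ of size $w\ge2$ and large $N$, (13) and the continuity of $J$ give
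$$\mathbb E_*[\log\Lambda_W\mid U]\le\frac{rw}2J\big((r_s/r)_s,\nu\big)\le(1-3\eta)w\log N.$$
Let $\Omega_U$ be the event that $\Lambda_W\le N^{(1-2\eta)|W|}$ for all $W\subset U$. The $\binom w2$ summands of $\log\Lambda_W$ are independent and bounded. Hoeffding's inequality therefore gives
$$\mathbb P_*(\Omega_U^c\mid U)\le2^re^{-c\log^2N}\to0.$$
There is a constant $C_1$ such that, on $\Omega_U$,
$$\Lambda_W\le C_1N^{(1-\eta)(w-2)}\qquad(w\ge2).\tag{14}$$
For $w\ge2/\eta$ this follows from the definition of $\Omega_U$. For smaller $w$, the product $\Lambda_W$ is bounded.

Fix a pair $e$ with $\mathbb P_*(e\subset U)>0$. Let $\bar\Lambda$ be the average of $\Lambda_U1_{\Omega_U}$ over the possible sets $U\supset e$. For two such sets $U,U'$ with intersection $W$, the product $\Lambda_U\Lambda_{U'}$ equals $\Lambda_W$ times a likelihood ratio, which has mean one under $P$. If $U,U'$ are drawn independently, then $|W|=j+2$ with probability at most $(C_2r^2/N)^j$. By (14), for large $N$,
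$$\mathbb E_P\bar\Lambda^2\le C_1\sum_{j\ge0}(C_2r^2N^{-\eta})^j\le2C_1.$$
Since $\delta$ obeys the law, the Cauchy–Schwarz inequality gives, uniformly in $e$,
$$\mathbb E_*\big[|\delta_e-P_e|\ \big|\ e\subset U\big]\le\sqrt{2C_1\,\mathbb E_P(\delta_e-P_e)^2}+o(1)=o(1).$$

**Step 3: the resulting loss.** We have $(\delta_e-Q_e)^2\ge(P_e-Q_e)^2-2|\delta_e-P_e|$. Step 2 and (2) now give
$$\mathbb E_*R_U(\delta,Q)\ge(1+\varepsilon)\,\mathbb E_*R_U(\bar A,Q)+n\Psi(x,\nu)-o(n).$$
As $R_U(\bar A,Q)\le n/(4M)$, we conclude that $\pi_r(\delta)\ge\varepsilon+4M\Psi(x,\nu)-o(1)$. ∎

### 6.5 Proofs of Lemma 3.5 and Theorem 3.4(a)

We prove the lemma by induction on $k$. For $k=0$, take $p=a$.

For $k\ge1$, put $u=\beta^{2^{-(k+1)}}\le1$. Set $p_e=a_e$ where $a$ is uncontested, and draw the other $k$ coordinates of $p$ independently from $\mathrm{Beta}(u,u)$. Let $f(X)=X-\mathbb E[p\mid X]$. Averaging the hypothesis over this prior gives
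$$\mathbb E\big[\|g\|^2+2\langle g,f\rangle\big]\le\beta=u^{2^{k+1}}\le u^{k+2}.\tag{15}$$

We need three estimates.

- On each random coordinate the posterior mean is $(MX_e+u)/(M+2u)$. So $|f_e|\le u/M$ and $\|f\|\le\sqrt k\,u/2$.
- By (1), each random coordinate is contested with probability at most $Mu/2$. So exactly $j$ are contested with probability at most $\binom kj(Mu/2)^j$.
- In rising factorial notation, a random coordinate satisfies, for $0<i<M$,
$$\mathbb P(MX_e=i)=\binom Mi\frac{(u)_i(u)_{M-i}}{(2u)_M}\ge\frac u{i(M-i)(M+1)}\ge\frac u{M^3}.$$
So $\mathbb P(X=a)\ge(u/M^3)^k$.

At points with $k$ contested coordinates, bound the integrand in (15) below by $\frac12\|g\|^2-2\|f\|^2$. At points with $j<k$, bound it below by $-2\|g\|\|f\|$, where $\|g\|\le M^{5k}u^{2^{k-j}}$ by induction. Since $j+1+2^{k-j}\ge k+2$,
$$\frac12\Big(\frac u{M^3}\Big)^k\|g(a)\|^2\le u^{k+2}\Big[1+\frac k2\Big(\frac M2\Big)^k+\sqrt k\,M^{5k}\Big(1+\frac M2\Big)^k\Big]\le3M^{7k}u^{k+2}.$$
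Thus $\|g(a)\|^2\le6M^{10k}u^2\le M^{10(k+1)}u^2$, which proves the lemma.

For the theorem, choose $U$ attaining $\kappa_r$. Let $X=(\bar A_e)_{e\subset U}$ and $g(X)=\mathbb E_P[(\delta_e)_{e\subset U}\mid X]-X$. Put
$$k=\lceil\kappa_r+\sqrt n\rceil,\qquad\beta=M^{-5(k+1)2^{k+1}}.$$
Suppose $n\pi_r(\delta)\le\beta$. Apply Jensen's inequality at the mean graphs that agree with $P$ on all pairs not contained in $U$. This shows that $g$ satisfies the hypothesis of Lemma 3.5. Hence $\|g(X)\|\le1$ whenever $T_U\le k$.

Under $P$, Chebyshev's inequality gives $T_U\le k$ with probability at least $3/4$. Also $\sum_{e\subset U}(X_e-P_e)^2\ge cn$ with probability tending to one. So $X+g(X)$ has risk at least a constant times $n$, and by Jensen's inequality so does $\delta$ on $U$. For large $N$ this contradicts the law.

Therefore $\pi_r(\delta)>\beta/n$ for large $N$. Since $\sqrt n<r/\sqrt2$, this eventually exceeds $2^{-2^{\kappa_r+r}}$. ∎

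### 6.6 Proof of Theorem 3.6

(a) Let $\mathcal Y$ be the set of positive semidefinite $N\times N$ matrices $Y$ with entries in $[0,1]$, trace $r$, and $\sum_eY_e=n$. It contains $1_U1_U^T$ for every $|U|=r$. By deterministic semidefinite programming, compute approximations $z_1,z_2$, each within $1/4$, to
$$\min_{Y\in\mathcal Y}\sum_eY_e\chi_e\qquad\text{and}\qquad\max_{Y\in\mathcal Y}\sum_eY_e\big[(\bar A_e-\hat P_e)^2-2v_e\big].$$
Run Algorithm 1 with $\ell=r$, with $L=\max(0,\lfloor z_1/2\rfloor)$, and with (4) replaced by the stronger condition $z_2\le-\gamma n-1$. The power of two in $\theta_L$ is stored through its exponent, which has $O(r)$ bits.

Changing one $\chi_e$ changes $z_1$ by at most $3/2$, and $z_1\le T_U+1/4$ for every $|U|=r$. So (∗) holds, and Section 6.1 bounds the premium.

For a symmetric array $(Z_e)$ of independent bounded variables with zero diagonal, with high probability and uniformly over $Y\in\mathcal Y$,
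$$\Big|\sum_eY_e(Z_e-\mathbb EZ_e)\Big|\le\frac r2\|Z-\mathbb EZ\|=O(r\sqrt N)=o(n).$$
Under $P$ we have $\mathbb E\chi_e\ge c$ and $\mathbb E\psi_e(\bar A_e)\le-c$ for a constant $c>0$. Together with (12), this gives $z_1\ge cn/2$ and $z_2\le-cn/2$. So $G$ holds with high probability, and the last paragraph of Section 6.3 applies.

(b) Let $\Gamma$ be the input graph. Draw $G(N,1/2)$ conditioned to contain the edge $\{1,2\}$. With probability tending to one, vertices 1 and 2 have at least $\lfloor N/5\rfloor$ common neighbors. When they do, overwrite the graph on the first $\lfloor N/5\rfloor$ of these with $\Gamma$.

Now make $M$ graphs by cloning, as in Brennan et al. (2019) [5]. A present edge is placed in all $M$ graphs. An absent edge receives $M$ independent $\mathrm{Bernoulli}(2^{-1/M})$ indicators conditioned not to be all 1.

If $\Gamma$ is uniformly random, the result is a sample from $P\equiv2^{-1/M}$ conditioned on $\bar A_{12}=1$. That event has probability $1/2$, so $\delta_{12}\to2^{-1/M}$ in probability.

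If $\Gamma$ has a clique on $r-2$ vertices and was embedded, then $\bar A\equiv1$ on some $r$-set $U\supset\{1,2\}$. This sample has positive probability under the mean graph equal to 1 on $U$ and $1/2$ elsewhere. There $\bar A$ has zero risk on $U$, so a finite premium forces $\delta_{12}=1$. Thresholding $\delta_{12}$ gives the test. ∎
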